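# A Short Analysis of Differentially Private Distributed Learning without Uniformly Bounded Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits PriSMA, the locally differentially private algorithm of Huang, Zhang and Ling (2025) for distributed non-convex empirical risk minimization. Their main theorem gives a learning error of $\tilde{\mathcal O}\big((\frac{\sqrt d}{\sqrt MN\epsilon})^{2/5}\big)$ for $M$ clients with $N$ samples each in dimension $d$, with no uniform bound on the gradients. We prove this theorem by a short argument with no Lyapunov function and no division into gradient regimes. The server's clipping threshold is chosen so small that, over the whole run, no sample gradient moves by more than half of the clients' threshold. The clipping bias is then controlled by the gradients at the initial point. With full local batches, the argument also raises the exponent from $2/5$ to $1/2$ and needs bounded gradient variation only at the initial point.

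## 1 INTRODUCTION

In distributed learning, $M$ clients train a shared model with the help of a server while keeping their data. We study the non-convex empirical risk minimization (ERM) problem

$$\min_{x\in\mathbb R^d}F(x):=\frac1{MN}\sum_{i=1}^M\sum_{j=1}^Nf_{ij}(x),\tag{1}$$

where $f_{ij}$ is the loss of the $j$-th sample in the dataset $\mathcal D_i$ of client $i$. The server is not trusted, so the messages of each client must satisfy local differential privacy (LDP). The learning error is the expected gradient norm, averaged over the iterates. We express it through $r:=\frac{\sqrt d}{\sqrt MN\epsilon}$, where $\epsilon$ is the privacy budget.

When the sample gradients are uniformly bounded, methods that privatize gradient differences attain the error $\tilde{\mathcal O}(r^{2/3})$. See Wang et al. (2023), Arora et al. (2023) and Murata and Suzuki (2023) for the central model, and Lowy et al. (2023) for LDP.

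Without such a bound the gradients are clipped, which introduces bias. Under bounded variance, Koloskova et al. (2023) and Li et al. (2024) obtain $\tilde{\mathcal O}(r^{1/3})$ for clipped private SGD. Gaponov et al. (2026) analyze normalized momentum methods by viewing clipping as an approximate rescaling. Their Euclidean bound also has exponent $1/3$ once the threshold is optimized.

Huang et al. (2025, Theorem 4) reach $\tilde{\mathcal O}(r^{2/5})$ with PriSMA, which combines recursive momentum with clipping at the clients and at the server. Their proof, the only one we know of, allows the full gradient to grow far beyond the clients' threshold during the run. It handles this with a seven-case descent estimate, a Lyapunov function with a random weight, and a further four-case analysis. We show that a suitable choice of the server's threshold makes these tools unnecessary.

**Contributions.** We leave the algorithm unchanged and add no assumption.

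**C1)** We derive the main theorem of Huang et al. (2025) from two short deterministic lemmas and the variance of a sum of Gaussians. With full local batches, this gives the stronger bound $\tilde{\mathcal O}(r^{1/2})$ (Theorem 1 and Corollary 1).

**C2)** The same two lemmas give $\tilde{\mathcal O}(r^{2/5})$ with mini-batches. Here we use the noise calibration of Huang et al. (2025), and their orders of batch size and number of rounds (Theorem 2).

**Notations.** The norm is Euclidean and $(a)_+:=\max\{a,0\}$. We abbreviate $\frac1{MN}\sum_{i,j}$ to $\operatorname{avg}_{ij}$. The map $\operatorname{clip}_C(u):=u\cdot\min\{1,C/\|u\|\}$, with $\operatorname{clip}_C(0):=0$, is the projection onto the ball of radius $C$. Hence it is non-expansive, and $\|u-\operatorname{clip}_C(u)\|=(\|u\|-C)_+$. Rates written with $\tilde{\mathcal O}$ omit logarithmic factors and take $\epsilon=\mathcal O(\log\frac1\delta)$. The formal results are explicit and allow any $\epsilon>0$.

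## 2 PRELIMINARIES ON LDP

Two local datasets are neighboring if one is obtained from the other by replacing a single sample. Let $\mathcal A_i(\mathcal D_i,Z_{-i})$ be the sequence of messages sent by client $i$ when the other clients' messages are fixed to $Z_{-i}$.

**Definition 1** ($(\epsilon,\delta)$-LDP)**.** *An algorithm is $(\epsilon,\delta)$-LDP if, for all $i$, all $Z_{-i}$, all neighboring $\mathcal D_i,\mathcal D_i'$ and all events $\mathcal E$,*
$$\Pr[\mathcal A_i(\mathcal D_i,Z_{-i})\in\mathcal E]\le e^\epsilon\Pr[\mathcal A_i(\mathcal D_i',Z_{-i})\in\mathcal E]+\delta.$$

**Definition 2** ($(\alpha,\rho)$-RDP)**.** *A mechanism is $(\alpha,\rho)$-Rényi differentially private (RDP) if its output distributions on any two neighboring datasets have order-$\alpha$ Rényi divergence at most $\rho$.*

The sensitivity of a query is the largest distance between its values on neighboring datasets. We use two published facts. The second is needed only for mini-batches.

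**Fact 1** (Mironov, 2017)**.** *Let $\alpha>1$.*

*(a) Adding $\mathcal N(0,s^2\Delta^2\mathbb I_d)$ to a query of sensitivity at most $\Delta$ is $(\alpha,\frac{\alpha}{2s^2})$-RDP.*

*(b) Under adaptive composition at a fixed order $\alpha$, the parameters $\rho$ add.*

*(c) An $(\alpha,\rho)$-RDP mechanism is $\big(\rho+\frac{\log(1/\delta)}{\alpha-1},\delta\big)$-differentially private for every $\delta\in(0,1)$.*

**Fact 2** (Wang et al., 2023, Lemma 3.7, with the noise measured in units of $\Delta$)**.** *Apply the mechanism of Fact 1(a) to $b$ of the $N$ samples, drawn uniformly without replacement, and let $\tau=b/N$. The result is $(\alpha,3.5\tau^2\alpha/s^2)$-RDP, provided that*
$$s^2\ge0.7\qquad\text{and}\qquad\alpha\le1+\frac{2s^2}{3}\log\frac1{\tau\alpha(1+s^2)}.$$

From now on, fix $\epsilon>0$ and $\delta\in(0,1)$, and set

$$\alpha:=1+\frac{2\log(1/\delta)}\epsilon,\qquad\theta:=\frac{d\alpha}{MN^2\epsilon}=r^2\Big(\epsilon+2\log\frac1\delta\Big).\tag{2}$$

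By Fact 1(b) and (c), an algorithm is $(\epsilon,\delta)$-LDP if the order-$\alpha$ RDP parameters of each client's rounds sum to at most $\epsilon/2$.

## 3 ALGORITHM AND PARAMETERS

We recall PriSMA (Huang et al., 2025, Algorithm 1). Its parameters are the number of rounds $T$, the batch size $b$, the step sizes $\eta$ and $\gamma$, the thresholds $C_1$ and $C_2$, and the noise variances $\sigma_0^2$ and $\sigma_1^2$. Write $\sigma_t:=\sigma_1$ for $t\ge1$, and define

$$c_{ij}^t:=\operatorname{clip}_{C_1}\big(\nabla f_{ij}(x^t)\big),\qquad h_{ij}^t:=c_{ij}^t-(1-\gamma)c_{ij}^{t-1},\qquad c_{ij}^{-1}:=0.$$

Starting from $x^0=0$ and $v_i^{-1}=0$, round $t=0,\dots,T-1$ performs

$$\begin{cases}\displaystyle v_i^t=(1-\gamma)v_i^{t-1}+\frac1b\sum_{j\in\mathcal B_i^t}h_{ij}^t+\xi_i^t,&\text{for each client }i,\\[2mm] \displaystyle x^{t+1}=x^t-\eta\operatorname{clip}_{C_2}(\bar v^t),&\displaystyle\bar v^t:=\frac1M\sum_{i=1}^Mv_i^t.\end{cases}\tag{3}$$

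Client $i$ sends $v_i^t$ to the server. The batch $\mathcal B_i^t$ is a uniform $b$-element subset of $\{1,\dots,N\}$, and $\xi_i^t\sim\mathcal N(0,\sigma_t^2\mathbb I_d)$. All batches and noises are independent.

**Coupling the two thresholds.** Let $L$ be the smoothness constant of the losses (Assumption 1 below). Fix any data-independent scale $\kappa>0$, for example $\kappa=1$. We always choose

$$\eta=\frac1L,\qquad C_2=\frac\kappa{\sqrt T},\qquad C_1=2TC_2=2\kappa\sqrt T.\tag{4}$$

Whatever messages the server receives, its step has length at most $C_2/L$. Therefore

$$\|\nabla f_{ij}(x^t)-\nabla f_{ij}(x^{t-1})\|\le C_2\qquad\text{and}\qquad\|\nabla f_{ij}(x^t)-\nabla f_{ij}(x^0)\|\le TC_2=\frac{C_1}2.\tag{5}$$

The second inequality drives our utility analysis. The first gives the sensitivity bound used by Wang et al. (2023) and Huang et al. (2025). Indeed, $h_{ij}^t=\gamma c_{ij}^t+(1-\gamma)(c_{ij}^t-c_{ij}^{t-1})$ and clipping is non-expansive, so for $\gamma\in(0,1]$,

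$$\|h_{ij}^t\|\le H_t,\qquad\text{where }H_0:=C_1\text{ and }H_t:=\gamma C_1+(1-\gamma)C_2\text{ for }t\ge1.\tag{6}$$

Given the earlier messages, $x^t$, $x^{t-1}$ and $v_i^{t-1}$ are fixed. Thus $v_i^t$ is a Gaussian mechanism on the batch, with sensitivity at most $2H_t/b$.

## 4 ANALYSIS

We work under the assumptions of Huang et al. (2025).

**Assumption 1** ($L$-smoothness)**.** *The loss of every possible sample has an $L$-Lipschitz gradient.*

**Assumption 2** (Bounded gradient variation)**.** *For all $x\in\mathbb R^d$, $\operatorname{avg}_{ij}\|\nabla f_{ij}(x)-\nabla F(x)\|^2\le\sigma^2$.*

As in their analysis, the gap $\Delta_F:=F(x^0)-\inf F$ is finite, and $L$, $\sigma$ and $\Delta_F$ count as constants in the rates. Put

$$K:=\sigma^2+4L\Delta_F.$$

The privacy claims use only Assumption 1. We first give two bounds that hold on every trajectory, and then account for the noise. The proofs are in the appendices.

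### 4.1 Clipping Bias and Descent

Let $G^t:=\operatorname{avg}_{ij}c_{ij}^t$ be the mean clipped gradient, and let $e^t:=\bar v^t-G^t$ be the error with which the server tracks it.

**Lemma 1** (Clipping bias)**.** *Suppose Assumption 1 holds, Assumption 2 holds at $x^0$, and the parameters satisfy (4). Then on every trajectory and for all $t<T$,*
$$\|\nabla F(x^t)-G^t\|\le\frac{\sigma^2+2L\Delta_F}{2C_1}.$$

This bound does not depend on the size of $\nabla F(x^t)$, so one descent inequality covers all rounds.

**Lemma 2** (Descent)**.** *Under the conditions of Lemma 1, on every trajectory,*
$$\frac1T\sum_{t=0}^{T-1}\|\nabla F(x^t)\|\le\frac{K/\kappa+\kappa}{2\sqrt T}+\frac2T\sum_{t=0}^{T-1}\|e^t\|.$$

### 4.2 Utility-privacy Trade-off of PriSMA

When $b=N$, the error $e^t$ is a weighted sum of the injected Gaussians. Lemma 2 then gives the main result.

**Theorem 1** (Utility-privacy trade-off)**.** *Suppose Assumption 1 holds and Assumption 2 holds at $x^0$. Run PriSMA with (4) and*
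$$b=N,\qquad T=\lceil\theta^{-1/2}\rceil,\qquad\gamma=\frac1{2T},\qquad\sigma_0^2=\frac{8\alpha H_0^2}{N^2\epsilon},\qquad\sigma_1^2=\frac{8\alpha TH_1^2}{N^2\epsilon}.$$
*Then PriSMA is $(\epsilon,\delta)$-LDP, and*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x^t)\|\le\Big(\frac K{2\kappa}+24\kappa\Big)\min\{1,\theta^{1/4}\}.$$

The parameters require no knowledge of $\sigma$ or $\Delta_F$. If a public bound $\bar K\ge K$ is available, the choice $\kappa=\sqrt{\bar K}/7$ makes the prefactor at most $7\sqrt{\bar K}$.

**Corollary 1** (Theorem 4 of Huang et al., 2025)**.** *Under Assumptions 1 and 2, PriSMA with the parameters of Theorem 1 is $(\epsilon,\delta)$-LDP and satisfies*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x^t)\|\le\mathcal O\bigg(\Big(\frac{d\log(1/\delta)}{MN^2\epsilon^2}\Big)^{1/5}\bigg)=\tilde{\mathcal O}\bigg(\Big(\frac{\sqrt d}{\sqrt MN\epsilon}\Big)^{2/5}\bigg).$$
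*This holds for every $N$ if $\epsilon\le\log\frac1\delta$, and for all sufficiently large $N$ otherwise. The constant depends only on $K$ and $\kappa$.*

The original proof takes $N$ sufficiently large throughout, so Corollary 1 covers its whole range.

### 4.3 Utility-privacy Trade-off with Mini-batches

The simplification does not rely on full batches. The next theorem uses the noise variances of Huang et al. (2025, equation (17)) and the batch size of their Corollary 1. Its $T$, $\gamma$ and $C_1$ have the same orders as theirs, so the computation and communication costs do too.

**Theorem 2** (Mini-batch trade-off)**.** *Suppose Assumptions 1 and 2 hold. Let $T=\lfloor\theta^{-2/5}\rfloor$ and suppose $25000\,\epsilon\alpha^4\le T\le N^2\epsilon$, which is true for all sufficiently large $N$. Run PriSMA with (4) and*
$$b=\big\lceil N\sqrt{\epsilon/T}\,\big\rceil,\qquad\gamma=\frac1{\sqrt T},\qquad\sigma_t^2=\frac{28\alpha TH_t^2}{N^2\epsilon}.$$
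*Then PriSMA is $(\epsilon,\delta)$-LDP, and*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x^t)\|\le\Big(\frac K\kappa+5\sigma+55\kappa\Big)\theta^{1/5}.$$

**Comparing assumptions.** Theorem 1 uses Assumption 2 at a single point. This matters for the regularized least squares losses in the experiments of Huang et al. (2025), with feature vectors $a_{ij}$. There $\nabla f_{ij}(x)-\nabla F(x)$ is affine in $x$, so the global assumption fails unless all the matrices $a_{ij}a_{ij}^\top$ coincide. Theorem 1 applies to these losses whenever the features are bounded.

**Comparing analytical tools.** The individual ingredients have clear precedents.

- The descent step in Lemma 2 is the clipped version of the normalized-step inequality of Cutkosky and Mehta (2020, Lemma 2).
- Steps capped at the scale of the target accuracy appear in SPIDER (Fang et al., 2018). Wang et al. (2023) combine them with privacy and the recursive momentum of Cutkosky and Orabona (2019), for Lipschitz losses.
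- Bounding clipping bias by a second moment is standard; see, for example, Lowy and Razaviyayn (2023). Gorbunov et al. (2020) keep the full gradient below half of the threshold by a high-probability induction.
- Closest to our use of (5), Upadhyay et al. (2026) bound the distance travelled by normalized methods to control a distance-dependent variance. They also pair momentum $1/T$ with an accurate first estimate. Their setting has neither privacy nor per-sample clipping.
- Murata and Suzuki (2023) give separate shares of the privacy budget to gradients and to gradient differences, as Theorem 1 does.

Our contribution is the coupling $C_1=2TC_2$, which reduces the clipping bias of the entire run to one second moment at $x^0$, together with the short proof and improved rate that follow.

## 5 CONCLUSIONS

Once its two thresholds are coupled, PriSMA can be analyzed as gradient descent with capped steps, a uniformly small bias and centered noise. This proves the $\tilde{\mathcal O}(r^{2/5})$ theorem at its original cost. With full batches and more rounds, it gives $\tilde{\mathcal O}(r^{1/2})$. The coupling makes $C_1$ grow with $T$, so the argument does not address the separate non-private results of Huang et al. (2025) on a fixed threshold. Those results are not needed for the utility-privacy trade-off.

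# Appendices

## A Proofs of the lemmas

**Proof of Lemma 1.** Let $p_{ij}:=\|\nabla f_{ij}(x^0)\|$. By (5), $\|\nabla f_{ij}(x^t)\|\le p_{ij}+C_1/2$. Hence

$$\|\nabla f_{ij}(x^t)-c_{ij}^t\|=\big(\|\nabla f_{ij}(x^t)\|-C_1\big)_+\le\Big(p_{ij}-\frac{C_1}2\Big)_+\le\frac{p_{ij}^2}{2C_1},$$

where the last step follows from $(p_{ij}-C_1)^2\ge0$.

By smoothness, a gradient step of size $1/L$ from $x^0$ decreases $F$ by at least $\|\nabla F(x^0)\|^2/(2L)$. Thus $\|\nabla F(x^0)\|^2\le2L\Delta_F$, and

$$\operatorname{avg}_{ij}p_{ij}^2=\operatorname{avg}_{ij}\|\nabla f_{ij}(x^0)-\nabla F(x^0)\|^2+\|\nabla F(x^0)\|^2\le\sigma^2+2L\Delta_F.$$

Averaging the first display over $i$ and $j$ proves the lemma. $\square$

**Proof of Lemma 2.** Fix $t$ and write $g=\nabla F(x^t)$, $v=\bar v^t$ and $u=\operatorname{clip}_{C_2}(v)$. As the projection of $v$, the vector $u$ maximizes $\langle v,y\rangle-\frac12\|y\|^2$ over $\|y\|\le C_2$. Comparing with a vector $y$ of length $C_2$ aligned with $v$ gives $\langle v,u\rangle-\frac12\|u\|^2\ge C_2\|v\|-\frac12C_2^2$. Since $x^{t+1}=x^t-u/L$ and $F$ is $L$-smooth,

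$$\begin{aligned}L\big(F(x^t)-F(x^{t+1})\big)&\ge\langle g,u\rangle-\tfrac12\|u\|^2\\&\ge C_2\|v\|-\tfrac12C_2^2-C_2\|v-g\|\\&\ge C_2\big(\|g\|-\tfrac12C_2-2\|v-g\|\big).\end{aligned}$$

Now use $\|v-g\|\le\|e^t\|+\|G^t-g\|$ and Lemma 1, sum over $t$, and divide by $TC_2$:

$$\frac1T\sum_{t=0}^{T-1}\|\nabla F(x^t)\|\le\frac{L\Delta_F}{TC_2}+\frac{C_2}2+\frac{\sigma^2+2L\Delta_F}{C_1}+\frac2T\sum_{t=0}^{T-1}\|e^t\|.$$

By (4), the first three terms add up to $(K/\kappa+\kappa)/(2\sqrt T)$. $\square$

## B Proof for PriSMA

**Proof of Theorem 1.** *Privacy.* Round $t$ has sensitivity at most $2H_t/N$ by (6). By Fact 1(a), its RDP parameter is $2\alpha H_t^2/(N^2\sigma_t^2)$. This equals $\epsilon/4$ for $t=0$ and $\epsilon/(4T)$ for $t\ge1$, so the total is at most $\epsilon/2$.

*Utility.* With $G^{-1}:=0$, the definition of $h_{ij}^t$ gives

$$G^t=(1-\gamma)G^{t-1}+\operatorname{avg}_{ij}h_{ij}^t.\tag{7}$$

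Average the first line of (3) over the clients and subtract (7). Since $b=N$,

$$e^t=(1-\gamma)e^{t-1}+\frac1M\sum_{i=1}^M\xi_i^t,\qquad e^{-1}=0.$$

The noises are independent and centered. Also $H_0^2=4\kappa^2T$ and $H_1^2\le(2C_2)^2=4\kappa^2/T$. Therefore

$$\mathbb E\|e^t\|^2\le\frac dM\big(\sigma_0^2+T\sigma_1^2\big)=8\theta\big(H_0^2+T^2H_1^2\big)\le64\kappa^2T\theta.$$

Lemma 2 and Jensen's inequality yield

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x^t)\|\le\frac{K/\kappa+\kappa}{2\sqrt T}+16\kappa\sqrt{T\theta}.$$

If $\theta\le1$, then $\theta^{-1/2}\le T\le2\theta^{-1/2}$, and the claim follows from $\frac12+16\sqrt2<24$. If $\theta>1$, then $T=1$ and the left side is $\|\nabla F(x^0)\|\le\sqrt K\le\frac K{2\kappa}+\frac\kappa2$. $\square$

**Proof of Corollary 1.** Write $\lambda=\log\frac1\delta$, so that $\theta=r^2(\epsilon+2\lambda)$. If $\epsilon\le\lambda$, then
$$\min\{1,\theta^{1/4}\}\le\theta^{1/5}\le(3r^2\lambda)^{1/5}.$$
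For arbitrary $\epsilon$, we have $\theta^{1/4}\le(r^2\lambda)^{1/5}$ as soon as $r^2\le\lambda^4/(\epsilon+2\lambda)^5$, which holds for all large $N$. In both cases Theorem 1 gives the claim. $\square$

## C Proof for PriSMA with mini-batches

**Proof of Theorem 2.** *Privacy.* Since $N\sqrt{\epsilon/T}\ge1$, the sampling rate $\tau=b/N$ lies between $\sqrt{\epsilon/T}$ and $2\sqrt{\epsilon/T}$. In every round, the squared ratio of noise to sensitivity is

$$s^2=\frac{\sigma_t^2}{(2H_t/b)^2}=\frac{7\alpha T\tau^2}\epsilon\in[7\alpha,28\alpha].$$

Hence
$$\tau\alpha(1+s^2)\le58\alpha^2\sqrt{\epsilon/T}\le\frac{58}{\sqrt{25000}}<\frac1e.$$
In particular $b<N$, and both conditions of Fact 2 hold. Each round has RDP parameter $3.5\tau^2\alpha/s^2=\epsilon/(2T)$, so the total is $\epsilon/2$.

*Utility.* Subtracting (7) from the client average of (3) now gives $e^t=(1-\gamma)e^{t-1}+w^t$, where

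$$w^t:=\frac1M\sum_{i=1}^M\bigg(\frac1b\sum_{j\in\mathcal B_i^t}h_{ij}^t-\frac1N\sum_{j=1}^Nh_{ij}^t+\xi_i^t\bigg).$$

Conditionally on the earlier rounds, the $M$ summands are independent and centered. Thus $\mathbb E\|e^t\|^2\le(1-\gamma)\mathbb E\|e^{t-1}\|^2+\mathbb E\|w^t\|^2$, and summing over $t$ gives

$$\sum_{t=0}^{T-1}\mathbb E\|e^t\|^2\le\frac1\gamma\sum_{t=0}^{T-1}\mathbb E\|w^t\|^2.\tag{8}$$

The mean of $b$ draws without replacement has variance at most $1/b$ times that of a single draw. A variance is at most the mean squared distance to any fixed point. So for any vector $m^t$ determined by the earlier rounds,

$$\mathbb E\|w^t\|^2\le\frac{\mathbb E\operatorname{avg}_{ij}\|h_{ij}^t-m^t\|^2}{Mb}+\frac{d\sigma_t^2}M,\qquad\text{where }\frac{d\sigma_t^2}M=28\theta TH_t^2.\tag{9}$$

For $t=0$, take $m^0=\operatorname{clip}_{C_1}(\nabla F(x^0))$. Non-expansiveness and Assumption 2 bound the numerator in (9) by $\sigma^2$. For $t\ge1$, take $m^t=\gamma\operatorname{clip}_{C_1}(\nabla F(x^t))$. Non-expansiveness and (5) give
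$$\|h_{ij}^t-m^t\|\le\gamma\|\nabla f_{ij}(x^t)-\nabla F(x^t)\|+C_2,$$
so the numerator is at most $2(\sigma^2+\kappa^2)/T$.

Our choices give $\theta\le T^{-5/2}$, $H_0^2=4\kappa^2T$ and $H_1\le3\kappa$. By (2), $M^2N^2\epsilon\ge1/\theta\ge T^2$, and so $Mb\ge MN\sqrt{\epsilon/T}\ge\sqrt T$. Substituting into (9),

$$\mathbb E\|w^0\|^2\le\frac{\sigma^2+112\kappa^2}{\sqrt T},\qquad\mathbb E\|w^t\|^2\le\frac{2\sigma^2+254\kappa^2}{T^{3/2}}\quad(t\ge1).$$

Then (8) gives $\sum_t\mathbb E\|e^t\|^2\le3\sigma^2+366\kappa^2$. By Lemma 2, the Cauchy–Schwarz inequality and $T\ge\frac12\theta^{-2/5}$,

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x^t)\|\le\frac1{\sqrt T}\bigg(\frac{K/\kappa+\kappa}2+2\sqrt{3\sigma^2+366\kappa^2}\bigg)\le\Big(\frac K\kappa+5\sigma+55\kappa\Big)\theta^{1/5}.\qquad\square$$
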